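# Exponential Lower Bounds for the Multiple Hypothesis Method in Oblivious PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study how far Kearns's method for learning concept hierarchies extends beyond intersection-closed classes. In this method each isolated run outputs $k$ hypotheses of error at most $\epsilon$, and inclusions between targets are read off from inclusions between hypotheses. For threshold functions under the uniform distribution on $\{0,1\}^n$, we show that the method needs $2^{n-1}$ examples whenever $k\epsilon\le 1/(512n^2)$. For balls in $\mathbb R^n$, with fixed $k\ge2$ and small $\epsilon$, its worst-case sample complexity is $(1/\epsilon)^{\Theta(n)}$. For halfspaces in $\mathbb R^n$, at a small constant error and under a suitable distribution, either $k$ or the sample size must be $2^{\Omega(n^{1/7})}$. The lower bounds allow arbitrary hypotheses, a known distribution and shared randomness. For the same classes, two hypotheses and polynomially many examples suffice to test whether the targets are equal.

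## Introduction and Motivation

Suppose one run of a learning algorithm is trained on *sparrow* and another, in isolation, on *bird*. We would like the two outputs to reveal that every sparrow is a bird. Kearns (1992) formulated this problem in the PAC model. He proved that comparing one hypothesis from each run cannot solve it, and that two hypotheses per run suffice for every intersection-closed class of finite VC dimension. His sample size is polynomial in the dimension and essentially linear in $1/\epsilon$. He called the general scheme the *multiple hypothesis method*.

Linear threshold functions are perhaps the most basic class that this theorem leaves out. We show that the method has no efficient extension to them. Writing $m$ for the number of examples and $k$ for the number of hypotheses per run, we prove the following at constant confidence.

1. **Threshold Functions.** Under the uniform distribution on $\{0,1\}^n$, if $k\epsilon\le1/(512n^2)$ then $m\ge2^{n-1}$. This is within a factor $O(n)$ of the cost of seeing the whole truth table. The same bound holds for the differences of two concepts from a certain intersection-closed class.

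2. **Balls.** For fixed $n\ge2$ and $k\ge2$, the worst-case exponent of $1/\epsilon$ for balls in $\mathbb R^n$ lies between $(n-1)/2$ and $n+2$. For Kearns's axis-parallel rectangles it is $1$.

3. **Long Lists and Constant Error.** For halfspaces over $\mathbb R^n$ or $\{0,1\}^n$ and $\epsilon\le10^{-7}$, some distribution forces $\max(m,k)\ge2^{\Omega(n^{1/7})}$. For halfspaces over a worst-case subset of $\mathbb R^n$, with $n$ large, $\epsilon\le10^{-12}$ and $2\le k\le(1/\epsilon)^{O(1)}$, the sample complexity is $(1/\epsilon)^{\Theta(n)}$.

To our knowledge, the only published lower bound specific to this method is Kearns's impossibility theorem for $k=1$. Its proof uses two runs on the same target, which he viewed as the hardest case. Work on replicability also concerns this case (Impagliazzo et al. 2022), and Hopkins, Impagliazzo and Ye (2025) show that several relaxed forms of it have polynomial sample complexity. The obstruction found here involves *distinct* targets. Indeed, we show that equality of halfspaces or balls can be tested with two hypotheses and $O((n^2/\epsilon)\log(1/\epsilon))$ examples.

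Like Kearns's impossibility theorem, our bounds concern tests that compare hypotheses by containment. They do not apply to a tester that estimates the weight of a difference of hypotheses, for instance from a stored sample.

We first define the model and explain the idea informally. We then prove a general lemma and apply it to balls and threshold functions. Next we treat long lists, and we finish with the upper bounds.

## PAC Learning with Hypothesis Lists

Let $\mathcal F$ be a class of subsets of $X$, and let $\mathcal D$ be a distribution on $X$. We identify sets with their indicator functions and make the usual measurability assumptions. A set $h$ is *$\epsilon$-good* for $f$ if $\mathcal D[h\Delta f]\le\epsilon$. As in (Kearns 1992), a pair $(f_1,f_2)$ is *$\epsilon$-fair* if each of $f_1-f_2$ and $f_2-f_1$ is either empty or of weight at least $2\epsilon$.

**Definition 1** *Consider a randomized algorithm that receives $m$ random examples of a target and outputs a list of $k$ arbitrary subsets of $X$. After runs on $f_1$ and $f_2$, we* assert $f_1\supseteq f_2$ *if some set in the first list contains some set in the second, and symmetrically for $f_2\supseteq f_1$. The algorithm is an* $(\epsilon,\delta)$ inclusion learner *for $\mathcal F$ under $\mathcal D$ if for every $\epsilon$-fair pair in $\mathcal F$, with probability at least $1-\delta$:*

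- *(Learning) every hypothesis is $\epsilon$-good for its target, and*
- *(Inclusion Testing) exactly the true inclusions are asserted.*

The *seed* of a run consists of its unlabeled sample points and its random bits. In Kearns's model, and in our upper bounds, the two seeds are independent and the algorithm does not know $\mathcal D$.

Our lower bounds allow more. The algorithm may depend on $\mathcal D$ and use unlimited time, and the seeds may be coupled in any way that does not depend on the targets. In particular they may be equal. In all lower bounds, a *learner* means an $(\epsilon,1/8)$ inclusion learner in this wider sense, with $\epsilon\le1/4$.

## The Intuition Behind the Lower Bounds

Let $\mathcal D$ be uniform on a large grid. Take a ball $f$ inside a ball $g'$, tangent to it at a grid point $x$. Perturb $g'$ to a ball $g$ that loses $x$ but is otherwise unchanged on the grid.

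A small sample cannot distinguish $g$ from $g'$. The learner must therefore produce hypotheses $h$ for $f$ and $h'$ for $g$ with $h\subseteq h'$. Since $x\in f-g$, one of them errs at $x$.

A single error is harmless if the learner knows where to put it. We will choose the balls at random so that $f$ and $g$ together determine $x$, while either one alone leaves a substantial fraction of the grid as candidates. A hypothesis that is likely to err at $x$ must then err on many candidates.

This is the phenomenon behind graphs made of many large induced matchings (Ruzsa and Szemerédi 1978): the concepts are the vertices, and the pairs that conflict at $x$ form a matching. From that literature we borrow the use of strict convexity on a grid (Behrend 1946; Alon, Moitra and Sudakov 2012) and of shifts along nearly orthogonal directions (Fischer et al. 2002). Our task is to realize such a structure by simple concepts in which each conflict can be repaired, within the class, by an unnoticeable change.

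## Contacts Force Large Samples

**Definition 2** *Let $\mathcal D$ have finite support $S$. An* $(\epsilon,\eta,\sigma)$-contact *is a random tuple $(f,g,g',W)$, with $f,g,g'\in\mathcal F$ and $\emptyset\ne W\subseteq S$, such that:*

- *(Nesting) $f\subseteq g'$ and $\mathcal D[g'-f]\ge1/2$.*
- *(Closeness) $\mathcal D[g\Delta g']\le\eta$.*
- *(Conflict) $W\subseteq f-g$.*
- *(Hiding) Let $E$ be any map from subsets of $S$ to subsets of $S$ of weight at most $\epsilon$. Then $E(f\cap S)$ contains at least half of $W$ with probability at most $\sigma$, and the same holds for $E(g\cap S)$.*

**Lemma 1** *If an $(\epsilon,\eta,\sigma)$-contact exists, every learner satisfies $m\eta+2k\sigma\ge3/4$. In particular, $k\sigma\le1/8$ implies $m\ge1/(2\eta)$.*

**Proof:** Draw the contact independently of the seeds. Run the learner on $f$ with the first seed, and on both $g'$ and $g$ with the second.

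The pair $(f,g')$ is fair. So with probability at least $7/8$, the list for $f$ is $\epsilon$-good and has a member $h$ contained in a member $h'$ of the list for $g'$. The pair $(g,g)$ is also fair, so with probability at least $7/8$ the list for $g$ is $\epsilon$-good for $g$. By Closeness, the lists for $g$ and $g'$ coincide with probability at least $1-m\eta$.

All three events hold with probability at least $3/4-m\eta$. When they do, every point of $W$ lies in $f-h$ or in $h'-g$. Thus one of the $2k$ hypotheses for $f$ and $g$ is $\epsilon$-good and errs on at least half of $W$.

Now fix the seeds. The $i$th hypothesis for $f$ is a function of $f\cap S$. Let $E(f\cap S)$ be its error set on $S$ if that set has weight at most $\epsilon$, and the empty set otherwise. By Hiding, this hypothesis is $\epsilon$-good and errs on half of $W$ with probability at most $\sigma$. The same holds for each hypothesis for $g$. Hence $3/4-m\eta\le2k\sigma$. ■(Lemma 1)

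## The Main Lower Bound

**Theorem 2** *Let $n\ge2$.*

*(a) For each integer $q\ge2$ there is a distribution on $\mathbb R^n$ under which every learner for balls with $k\epsilon\le1/(128n^2q^2)$ has $m\ge q^{n-1}$.*

*(b) Under the uniform distribution on $\{0,1\}^n$, every learner for linear threshold functions with $k\epsilon\le1/(512n^2)$ has $m\ge2^{n-1}$.*

**Proof:** Write points as $(y,z)\in\mathbb R^{n-1}\times\mathbb R$. Put
$$Y=\{0,\dots,q-1\}^{n-1},\qquad U=\{-2nq,\dots,2nq\}^{n-1},\qquad L=4n^2q^2.$$
Let $\mathcal D$ be uniform on $Y\times\{0,2L\}$. We call its two halves the lower and upper layers. For $u\in U$ and $y\in Y$, the integers $u\cdot y-2|y|^2$ and $u\cdot y-|y|^2$ have absolute value at most
$$2n(n-1)q^2+2(n-1)q^2<L/2. \tag{1}$$

Draw $x$ uniformly from $Y$. Then draw $u$ uniformly from those members of $U$ for which $v=u-2x$ also lies in $U$. The excluded fraction of $U$ is at most $\sum_i2x_i/(4nq+1)<1/2$. So given $x$, each value of $u$, and each value of $v$, has probability at most $2/|U|$.

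Set $a=u\cdot x-2|x|^2$ and $a'=v\cdot x-|x|^2$, and define
$$Q(y,z)=u\cdot y-2|y|^2-a+3Lz-2z^2,$$
$$Q'(y,z)=v\cdot y-|y|^2-a'+3Lz-z^2.$$
Both polynomials vanish at $(x,0)$. Since $a-a'=|x|^2$,
$$Q'-Q=|y-x|^2+z^2. \tag{2}$$
Our contact is
$$f=\{Q\ge0\},\qquad g=\{Q'\ge1\},\qquad g'=\{Q+LQ'\ge0\},\qquad W=\{(x,0)\}.$$
Each defining polynomial has quadratic part a negative multiple of $|y|^2+z^2$, so the three concepts are balls. Conflict is immediate, and (2) gives $f\subseteq g'$ on all of $\mathbb R^n$.

On the lower layer, $Q$ and $Q'$ are integers of absolute value less than $L$, by (1). There are three cases.

- If $Q'\ge1$, then $Q+LQ'>0$, so the point lies in both $g$ and $g'$.
- If $Q'\le-1$, then $Q+LQ'<0$, so it lies in neither.
- If $Q'=0$, it is outside $g$. By (2), it lies in $g'$ exactly when $y=x$.

Passing to the upper layer subtracts $2L^2$ from $Q$ and adds $2L^2$ to $Q'$. There we have $-3L^2<Q<0$ and $Q'>L^2$. As $L\ge3$, this whole layer lies in $g$ and $g'$, and it misses $f$. This proves Nesting, and Closeness with $\eta=1/(2|Y|)$.

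For Hiding, note that $f$ is determined by $(u,a)$, and that $a$ has fewer than $L$ possible values by (1). For any sets $E_{u,a}\subseteq Y$ of size at most $s$, summing over the values of $u$ and $a$ gives
$$\Pr[x\in E_{u,a}]\le |U|\cdot L\cdot\frac2{|U|}\cdot\frac{s}{|Y|}=\frac{2Ls}{|Y|}. \tag{3}$$
The same bound holds for $(v,a')$, which determines $g$. A set of weight at most $\epsilon$ has at most $2\epsilon|Y|$ points in the lower layer. So Hiding holds with $\sigma=4L\epsilon=16n^2q^2\epsilon$, and Lemma 1 gives (a).

For (b), take $q=2$ and restrict the domain to the support of $\mathcal D$. Each coordinate takes two values there, so its square is a linear function of it. After the last coordinate is rescaled, the domain is $\{0,1\}^n$, the distribution is uniform, and $f,g,g'$ are threshold functions. ■(Theorem 2)

## Comments and Applications

Part (b) is nearly tight, since $O(n2^n)$ uniform examples reveal the entire target with high probability. At the same accuracy, with $k=2$, ordinary PAC learning takes $O(n^3\log n)$ examples (Blumer et al. 1989). In part (a), choosing $q$ as large as allowed gives $m=\Omega(\epsilon^{-(n-1)/2})$ for fixed $n$ and $k$.

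Membership queries help very little in part (b). Let $m$ count both examples and queries. With its seed fixed, the run on $g$ inspects at most $m$ points, and these are determined by $(v,a')$. It agrees with the run on $g'$ unless it inspects $(x,0)$. By (3), we may replace $m\eta$ by $2Lm/|Y|$ in the proof of Lemma 1. This gives $m\ge2^n/(128n^2)$.

Allowing equal seeds has a further consequence. Call a PAC algorithm *order-preserving* if, for each fixed seed, nested targets give correspondingly nested hypotheses. Suppose its error is below $\epsilon$ with probability at least $15/16$. Then two runs with a common seed form a learner with $k=1$, since an inclusion between such hypotheses forces the corresponding difference of targets to have weight below $2\epsilon$. So an order-preserving algorithm for threshold functions needs $2^{n-1}$ uniform examples to achieve error below $1/(512n^2)$.

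Finally, Kearns's polynomial bound fails after a single set difference. Let $\mathcal A$ consist of the intersections of $\{0,1\}^n$ with real affine subspaces, including the empty one. This class is closed under intersection and has VC dimension $n+1$.

**Corollary 3** *Theorem 2(b) also holds for the class $\{A-B:A,B\in\mathcal A\}$.*

**Proof:** Complementing all labels and hypotheses turns a learner for this class into one for the sets $\overline A\cup B$. In the proof of Theorem 2(b), where $Q$ and $Q'$ are affine on the cube, take instead
$$f=\{Q=0\},\qquad g=\{Q'\ne0\},\qquad g'=g\cup W.$$
These sets have the required form. Equation (2) gives $f\subseteq g'$, and the upper layer lies in $g'-f$. Closeness, Conflict and Hiding hold as before. ■(Corollary 3)

## Longer Lists Do Not Suffice

Theorem 2 needs small error and a short list. Some restriction is unavoidable when $W$ is a single point, since about $1/\epsilon$ error sets can cover the support. To defeat longer lists we hide many points independently.

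**Definition 3** *A* block of cost $\Lambda$ *is a finite set $Y\subseteq\mathbb R^{n_0}-\{0\}$ together with a random point $x\in Y$ and random vectors $w_1,w_2,w_3$ with the following properties.*

*(i) The subsets $f_0=\{w_1\cdot y\ge0\}$, $g_0=\{w_2\cdot y\ge-1\}$ and $g_0'=\{w_3\cdot y\ge-1\}$ of $Y$ satisfy $f_0-g_0=\{x\}$ and $g_0'=g_0\cup\{x\}$.*

*(ii) There is a distribution $\pi$ on subsets of $Y$ with $\Pr[f_0=A,\ x=y]\le\Lambda\pi(A)/|Y|$ for all $A$ and $y$. The same holds for $g_0$, possibly with a different $\pi$.*

*The block is* parallel *if always $w_1=w_3$.*

Given a block and integers $r\ge1$ and $n\ge rn_0+1$, place $r$ copies of $Y$ in $\mathbb R^n$ on disjoint groups of coordinates, with zeros elsewhere. Let $y^*$ be the unit vector on one further coordinate. Let $S$ consist of all these points. The distribution $\mathcal D$ gives weight $1/2$ to $y^*$ and is uniform on the rest of $S$.

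**Lemma 4** *If $k(8\Lambda^2\epsilon)^{r/2}\le1/8$, every learner for halfspaces over $S$ under $\mathcal D$ has $m\ge|Y|$. If the block is parallel, the same holds over every domain $X$ with $S\subseteq X\subseteq\mathbb R^n$.*

**Proof:** Draw the block independently in each copy, and let $W$ consist of the $r$ chosen points. For each $i\in\{1,2,3\}$, concatenate the $r$ vectors $w_i$, putting $-1$ in the coordinate of $y^*$ and $0$ in unused coordinates. With thresholds $0,-1,-1$, these three vectors define halfspaces $f,g,g'$.

We have $f\subseteq g'$ on $S$. For a parallel block this holds on all of $\mathbb R^n$, because $f$ and $g'$ have the same weight vector. Also $y^*\in g'-f$, so Nesting holds. Conflict follows from (i). On $S$ the concepts $g$ and $g'$ differ exactly on $W$, so $\eta=1/(2|Y|)$.

For Hiding, first fix a set $E$ of weight at most $\epsilon$. Its densities $\mu_1,\dots,\mu_r$ in the copies have mean at most $2\epsilon$. Choose an independent uniform point in each copy, and let $N$ be the number falling in $E$. With $\lambda=1/(2\epsilon)$, Markov's inequality and the arithmetic-geometric mean inequality give
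$$\Pr[N\ge r/2]\le\lambda^{-r/2}\prod_{l=1}^r(1+\lambda\mu_l)\le\lambda^{-r/2}2^r=(8\epsilon)^{r/2}.$$
By (ii), the joint law of $f\cap S$ and $W$ is at most $\Lambda^r$ times a law in which the $r$ points are uniform and independent of each other and of $f\cap S$. The same is true for $g$. So Hiding holds with $\sigma=(8\Lambda^2\epsilon)^{r/2}$, and Lemma 1 applies. ■(Lemma 4)

Over the whole of $\mathbb R^n$, nested halfspaces have parallel boundaries and cannot be tangent in the way that balls can. We nevertheless obtain a parallel block, using a quadratic approximation that is exact on the relevant integer points.

**Theorem 5** *For all large $n$ there is a distribution on $\{0,1\}^n$ with the following property. For every domain $\{0,1\}^n\subseteq X\subseteq\mathbb R^n$ and every $\epsilon\le10^{-7}$, each learner for halfspaces over $X$ has $\max(m,k)\ge2^{\Omega(n^{1/7})}$.*

**Proof:** Let $t$ be a positive integer and $s=16t^2$. Greedily choose words of length $s$ over an alphabet of size $96t$ so that any two agree in fewer than $t$ positions. Each word excludes at most a fraction
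$$\binom st(96t)^{-t}\le(16e/96)^t\le2^{-t}$$
of all words, so we obtain at least $2^t$ of them. Replace each letter by its indicator vector. This gives a set $C\subseteq\{0,1\}^{96ts}$ in which $y\cdot y=s$, and $0\le x\cdot y<t$ for $x\ne y$.

Draw $x$ uniformly from $C$. Let $\Gamma$ be the law of a vector of independent centered Gaussians of variance $s$. Draw $\tilde u$ from $\Gamma$ conditioned on $s\le\tilde u\cdot x\le2s$. Under $\Gamma$, the variable $\tilde u\cdot x/s$ is standard normal, so this event has probability greater than $1/8$. Put $\tilde v=\tilde u-4x$, and round coordinatewise to get
$$u=\lfloor\tilde u\rfloor,\qquad v=\lfloor\tilde v\rfloor=u-4x.$$
Writing $\zeta=4(x\cdot y)/s\ge0$, define three subsets of $C$:
$$f_0=\{(u\cdot y)(1+\zeta)/s\ge0\},\qquad g_0=\{v\cdot y/s\ge-1\},\qquad g_0'=\{(u\cdot y)(1+\zeta)/s\ge-1\}.$$
Since $y_i=y_i^2$, all three left-hand sides are linear forms in $y\otimes y$. We identify $C$ with $Y=\{y\otimes y:y\in C\}$, a set of nonzero Boolean vectors of dimension $n_0=O(t^6)$. The first and third forms are equal, so we may take $w_1=w_3$, and $f_0\subseteq g_0'$.

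We check (i). Rounding decreases the inner product with $x$ by at most $s$, so $0\le u\cdot x\le2s$ and $v\cdot x\le-2s$. Thus $x\in f_0-g_0$. For $y\ne x$,
$$y\in g_0\iff u\cdot y\ge-s(1-\zeta),$$
$$y\in g_0'\iff u\cdot y\ge-s(1-\zeta)-\frac{s\zeta^2}{1+\zeta}.$$
Both $u\cdot y$ and $s(1-\zeta)$ are integers, while $s\zeta^2=(x\cdot y)^2/t^2<1$. The two conditions are therefore equivalent, which proves (i).

We check (ii). On $C$ we have $f_0=\{u\cdot y\ge0\}$, so $f_0$ is a function of $\tilde u$ alone. Likewise $g_0$ is a function of $\tilde v$ alone. Given $x$, the density of $\tilde u$ with respect to $\Gamma$ is at most $8$. The density of $\tilde v$, where it is nonzero, is at most
$$8\exp\Big(\frac{|\tilde v|^2-|\tilde u|^2}{2s}\Big)=8\exp\Big(8-\frac{4\,\tilde u\cdot x}{s}\Big)\le8e^4<500.$$
Since $\Gamma$ does not depend on $x$, the block has cost $500$.

Apply Lemma 4 with $r=t$, taking the largest $t$ for which $tn_0+1\le n$. Then $t=\Omega(n^{1/7})$ and $S\subseteq\{0,1\}^n$. As $8\cdot500^2\epsilon\le1/4$, either $k>2^{t-3}$ or $m\ge2^t$. ■(Theorem 5)

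If we may also choose the domain, the exponent becomes linear in $n$ for lists of length polynomial in $1/\epsilon$.

**Theorem 6** *Let $\epsilon\le10^{-12}$ and let $j$ be an integer with $1\le j\le n/1000$. There are a finite set $X\subseteq\mathbb R^n$ and a distribution on it under which every learner for halfspaces over $X$ with $k\le(1/\epsilon)^j$ has*
$$m\ge(1/\epsilon)^{n/(1000j)}.$$

**Proof:** Put $r=8(j+1)$, $t=\lfloor(n-1)/(3r)\rfloor-1$ and $\tau=\epsilon^{1/4}/2$. Then
$$t-1\ge\frac{n-1}{48j}-3\ge\frac{n}{100j}.$$
By comparison of volumes, a maximal $\epsilon^{1/8}$-separated subset of the unit ball of $\mathbb R^{t-1}$ has at least $\epsilon^{-(t-1)/8}$ points. Lifting it to the upper hemisphere does not decrease distances. We obtain a set $C$ of unit vectors in $\mathbb R^t$ whose pairwise inner products are at most $1-\tau$.

Draw $x$ uniformly from $C$. Draw a standard Gaussian vector $u$ conditioned on $\alpha=u\cdot x\in(1,1+\tau)$. The normal density exceeds $1/5$ on this interval, so the event has probability at least $\tau/5$. Let $v=u-2\alpha x$. Reflection preserves Gaussian measure, so given $x$, both $u$ and $v$ have density at most $5/\tau$ with respect to it.

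Let $f_0=\{y\in C:u\cdot y\ge1\}$ and $g_0=\{y\in C:v\cdot y\ge-1\}$. Then (ii) holds with $\Lambda=5/\tau$. We have $x\in f_0-g_0$, since $v\cdot x=-\alpha$. Every other $y\in f_0$ satisfies
$$v\cdot y\ge1-2(1+\tau)(1-\tau)>-1.$$
Hence $f_0-g_0=\{x\}$.

It remains to make $g_0\cup\{x\}$ a halfspace. Number the points of $C$ by distinct integers $i(y)$. Then
$$g_0\cup\{x\}=\Big\{y\in C:(v\cdot y+1)\big((i(y)-i(x))^2-\tfrac12\big)\ge0\Big\},$$
because the second factor is negative at $x$ and positive elsewhere. Identify $C$ with its image $Y$ under
$$y\mapsto(1,y)\otimes(1,i(y),i(y)^2)\in\mathbb R^{3(t+1)}.$$
All three sets are now defined by linear inequalities, and the constant coordinate lets us set the thresholds as in Definition 3.

We have $3(t+1)r+1\le n$ and $8\Lambda^2\epsilon=800\sqrt\epsilon\le\epsilon^{1/4}$. Therefore $k(8\Lambda^2\epsilon)^{r/2}\le\epsilon^{-j}\epsilon^{j+1}\le1/8$. Lemma 4, with $X=S$, gives $m\ge\epsilon^{-(t-1)/8}\ge\epsilon^{-n/(800j)}$. ■(Theorem 6)

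## Matching the Exponent

We now show that Theorem 2(a), and Theorem 6 for bounded $j$, have the right order of exponent. We also show that equality testing is much cheaper.

The *dual VC dimension* of $\mathcal F$ is the VC dimension of the sets $\{f\in\mathcal F:x\in f\}$, for $x\in X$. Halfspaces and balls in $\mathbb R^n$ have VC dimension $n+1$ (for balls, see Dudley 1979). The dual VC dimension of halfspaces is $n$. That of balls is at most $n+1$, since the map $y\mapsto(y,|y|^2)$ turns them into halfspaces. Restricting the domain increases neither dimension. So the next theorem applies to these classes with $d=n+1$.

**Theorem 7** *Let $\mathcal F$ have VC dimension and dual VC dimension at most $d$, where $d\ge1$, and let $0<\epsilon,\delta<1/2$. The following hold with $k=2$, independent runs and an unknown distribution.*

*(a) There is an $(\epsilon,\delta)$ inclusion learner with $m=2^{O(d)}\epsilon^{-(d+1)}\log\frac1{\epsilon\delta}$.*

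*(b) There is an algorithm with $m=O\big(\frac d\epsilon(d+\log\frac1\delta)\log\frac1\epsilon\big)$ such that for every $\epsilon$-fair pair, with probability at least $1-\delta$, all hypotheses are $\epsilon$-good, and both inclusions are asserted if and only if $f_1=f_2$.*

The hypotheses need not belong to $\mathcal F$, and we make no claim about running time. The proof combines three known ideas: averaging independent hypotheses for stability, as in (Hopkins, Impagliazzo and Ye 2025); controlling such an average through the dual class (Moran and Yehudayoff 2016); and matchings that few concepts cross (Chazelle and Welzl 1989).

We use the following standard facts.

- A class of VC dimension at most $d$ has at most $(el/d)^d$ patterns on $l\ge d$ points. After $m_1=O(\frac d\gamma\log\frac1\gamma)$ examples, any consistent concept has expected error at most $\gamma$ (Blumer et al. 1989).
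- Under any distribution, such a class has at most $N=e(d+1)(2e/\gamma)^d$ members whose pairwise disagreement probabilities exceed $\gamma$ (Haussler 1995).
- Suppose a family of events has at most $\Pi$ patterns on any $2T$ outcomes, where $T\ge72$. In $T$ independent trials, all its empirical frequencies are within $1/6$ of their probabilities, except with probability $4\Pi e^{-T/288}$ (Vapnik and Chervonenkis 1971).

**Proof:** Put $\gamma=\epsilon/28$. Both algorithms repeat a base procedure that returns a hypothesis $b$ of expected error at most $4\gamma$. Let $p_f(x)=\Pr[b(x)=1]$ when the target is $f$, and let $\hat p$ be the average of $T$ independent copies of $b$. The output is
$$h^{wk}=\{\hat p\ge2/3\},\qquad h^{st}=\{\hat p\ge1/3\}.$$

Suppose that $|\hat p-p_f|\le1/6$ everywhere on $X$ in both runs. If either hypothesis errs at $x$, then $|p_f(x)-f(x)|\ge1/6$. By Markov's inequality, its error is at most $24\gamma<\epsilon$. As in Theorem 3 of (Kearns 1992), asserting $f_1\supseteq f_2$ then implies $\mathcal D[f_2-f_1]<2\epsilon$, so by fairness the assertion is true. Conversely, if $p_{f_2}\le p_{f_1}$ everywhere, then $h_2^{wk}\subseteq h_1^{st}$.

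For (b), let $b$ be a concept consistent with $m_1$ examples. Equal targets give equal functions $p_f$. By the dual dimension bound, the events $\{b(x)=1\}$, for $x\in X$, have at most $(2eT/d)^d$ patterns on $2T$ trials. So with $T=O(d+\log\frac1\delta)$, each run achieves the required approximation with probability at least $1-\delta/2$.

For (a), we need $p_f$ to be monotone in $f$. Draw $m_1$ points and discard their labels. Form $G\subseteq\mathcal F$ by choosing one concept for each pattern on these points. Then $|G|\le(em_1/d)^d$, and the representative $g_f$ of the target satisfies $\mathbf E\,\mathcal D[f\Delta g_f]\le\gamma$. Call $(g(x))_{g\in G}$ the *type* of $x$.

Let $M$ be the least even integer with $M\ge N/\gamma$. Consider any sequence of $M$ types and any distribution $\mu$ on $G$. Repeatedly pair two entries that disagree with $\mu$-probability at most $\gamma$. By Haussler's bound for the dual class, at most $N$ entries remain, and we pair these arbitrarily. A concept drawn from $\mu$ splits an expected fraction at most $\gamma+N/M\le2\gamma$ of the pairs. By the minimax theorem, there is a random perfect matching in which *each* $g\in G$ splits an expected fraction at most $2\gamma$. Fix one for every sequence of types.

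Now draw $M-1$ fresh labeled examples. Given $x\in X$, shuffle $x$ and these points uniformly, and draw the matching for the resulting sequence of types. Let $\beta(x)$ be the probability that the partner of $x$ has label $1$. The base procedure returns $b=\{x:\beta(x)\ge\omega\}$, where $\omega$ is uniform in $[0,1]$.

The value $\beta(x)$ is an average of labels, with weights that do not depend on the target. Hence $f_2\subseteq f_1$ implies $p_{f_2}\le p_{f_1}$.

To bound the error, fix $G$ and draw $x$ from $\mathcal D$. The shuffled points are independent draws from $\mathcal D$. The position of $x$ is uniform, and is independent of the shuffled sequence and its matching. So $g_f$ separates $x$ from its partner with probability at most $2\gamma$, and the partner also has law $\mathcal D$. The expected error of $b$ is therefore at most $2\gamma+2\,\mathbf E\,\mathcal D[f\Delta g_f]\le4\gamma$.

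Finally, $b(x)$ depends on $x$ only through its type. Any $2T$ trials involve at most $2T(em_1/d)^d$ concepts, so the dual dimension bound gives $\log\Pi=O(d\log T+d^2\log\frac1\epsilon)$. Thus $T=O(d^2\log\frac1\epsilon+\log\frac1\delta)$ suffices for failure probability $\delta/2$ per run. The total of $T(m_1+M-1)$ examples is within the stated bound. ■(Theorem 7)

## Open Problems and Conclusion

Three gaps remain. For balls, we know the exponent of $1/\epsilon$ only to within a factor of about two. For halfspaces with unrestricted lists, we do not know whether $\max(m,k)$ must be $2^{\Omega(n)}$ at constant error. For general classes, we do not know whether $(1/\epsilon)^{O(d)}$ examples suffice when only the VC dimension is bounded by $d$.

For intersection-closed classes, a second hypothesis makes oblivious inclusion testing efficient. For threshold functions and balls, a second hypothesis makes it possible, but the worst-case number of examples is exponential in the dimension. Equality testing for these classes needs only polynomially many, so the difficulty comes from targets that are nested and far apart.
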